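# A Short Proof of the Minimax Guarantee for PeerReview4All

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of assigning reviewers so that the best $k$ of $m$ papers can be recovered from noisy scores. Stelmakh, Shah and Singh proved that their PeerReview4All algorithm is minimax near-optimal for this task. We give a short, self-contained proof of their theorem. The lower bound, originally derived from Fano's inequality, follows from one pigeonhole step and one application of the Cauchy–Schwarz inequality. The argument treats all $k$ at once and gives the explicit constant $1/(2\sqrt2)$. It extends to recovery under Hamming error, where it also removes the need for a result from coding theory.

## 1 Introduction

A conference can accept its best submissions only if their reviews are informative, and this depends on who writes them. Stelmakh, Shah and Singh (2018), henceforth SSS, made the dependence precise. Their PeerReview4All algorithm approximately maximizes the expertise available to the worst-served paper. Their main theorem (Theorem 2) shows that it recovers the top $k$ papers under a quality gap close to the smallest that any assignment and any estimator can handle.

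Our main contribution is a simpler proof of this theorem. The substantial part is the lower bound, for which the idea is as follows. Run any procedure on an instance whose top set is $T_0$. At least $m$ sets lie within one exchange of $T_0$, so one of them, $T$, is returned with probability at most $1/m$. Now make $T$ the top set. At most two papers change quality, and by Cauchy–Schwarz this cannot raise the probability of returning $T$ to $1/2$. For the upper bound we keep the union bound of SSS and compress their variance comparison to one line.

Second, we show that the same argument handles approximate recovery. Only the pigeonhole step changes.

For completeness we also prove the fairness guarantee, which controls the approximation factor in the main theorem. That proof is a condensed form of the one in SSS, together with a treatment of a feasibility issue that they do not discuss. No result of SSS or of any other cited paper is assumed. Our Theorems 1–3 are numbered as in their arXiv version.

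Section 2 reviews earlier work. Sections 3 and 4 give the setting and the algorithm. Sections 5 and 6 state the results, Section 7 proves them, and Section 8 concludes.

## 2 Related literature

**Fairness.** Max-min objectives for reviewer assignment were studied by Hartvigsen et al. (1999) and Garg et al. (2010). With one reviewer per paper, the task is a bottleneck assignment problem (Garfinkel, 1971). The algorithm, the model and the form of all three theorems below come from SSS.

**Top $k$ recovery.** The closest work is the proof of SSS. For the lower bound they reduce by symmetry to $k\le m/2$, set up a test among $m-k+1$ hypotheses, bound the Kullback–Leibler divergences and invoke Fano's inequality. For Hamming error they also use a packing lemma of Shah and Wainwright (2018), which rests on a bound of Levenshtein (1971). We keep their constant similarity matrix and two-valued qualities, and need none of these steps.

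Alternatives obtained by exchanging two items appear in the Fano argument of Chen and Suh (2015). Butucea et al. (2022) identify an exactly minimax selector for two-valued means and analyze it through order statistics. Their Corollary 2 gives error probability at least $(1-e^{-1})^2$ under a quantile condition, whereas the theorem here requires $1/2$.

**Alternatives to Fano's inequality.** Changing measure through a second moment is a classical device, and we claim no novelty for it. See Tsybakov (2009, Theorem 2.6), Guntuboyina (2011), Venkataramanan and Johnson (2018), and, for a general Hölder form, Esposito (2026, Remark 3.11). Replacing a packing by a bound on the mass of a ball follows Duchi and Wainwright (2013). Our observation is that, with the right family of instances, the most elementary case of these methods gives the full theorem of SSS, including its range $m>6$.

## 3 Problem setting

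### 3.1 Preliminaries and notation

There are $m$ papers and $n$ reviewers, and $k$ papers are to be accepted, where $1\le k<m$. Write $[m]=\{1,\dots,m\}$. The matrix $S=(s_{ij})\in[0,1]^{n\times m}$ records the similarity of reviewer $i$ to paper $j$.

Let $\mathcal A_\kappa$ be the set of assignments that give each paper $\kappa$ distinct reviewers and each reviewer at most $\mu$ papers. Each paper needs $\lambda$ reviews, so the *feasible* assignments form the set $\mathcal A=\mathcal A_\lambda$. We assume $\lambda\le n$ and $m\lambda\le n\mu$. Dealing out the reviewers cyclically then gives a feasible assignment. The reviewers of paper $j$ under $A$ are denoted $\mathcal R_A(j)$.

We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. Approximation ratios $0/0$ and $\infty/\infty$ are read as $1$.

### 3.2 Fairness objective

For a non-decreasing function $f:[0,1]\to[0,\infty]$, the fairness of $A$ and the optimal fairness are

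$$
\Gamma_f(A)=\min_j\sum_{i\in\mathcal R_A(j)}f(s_{ij}),\qquad \Gamma_f^*=\max_{A\in\mathcal A}\Gamma_f(A).
$$

## 4 Reviewer assignment algorithm

**Subroutine.** To give each paper $\kappa$ reviewers, insert the available reviewer–paper pairs in order of decreasing similarity. Stop once the inserted pairs contain such an assignment within the reviewers' capacities, which a max-flow computation detects, and return one. The result therefore maximizes the smallest similarity used. Ties are broken by any fixed rule. The function $f$ is not an input.

**Algorithm.** Repeat the following round on the papers whose reviewers are not yet fixed.

1. For each $\kappa\in[\lambda]$, call the subroutine to give each paper $\kappa$ reviewers. Call it again, on the unused pairs and remaining capacities, to add $\lambda-\kappa$ more. The union is a *candidate*. If the second call finds no assignment, skip this $\kappa$.
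2. Select an assignment maximizing $\Gamma_f$ among the candidates and, after the first round, the previous selection restricted to the remaining papers.
3. Fix the reviewers of the papers that attain the minimum in $\Gamma_f$, and reduce the capacities accordingly.

Call the output $A_f^{\rm PR4A}$. Let $A_\kappa$, for $\kappa\in K\subseteq[\lambda]$, be the candidates of the first round. This list does not depend on $f$, and it is nonempty because $\lambda\in K$.

**Remark.** SSS take for granted that the second call succeeds. When it does, $K=[\lambda]$, and the algorithm and Theorem 1 below are exactly theirs. Appendix A shows that it can fail, which is why Step 1 allows a skip. It also shows that $1\in K$ always holds. The proofs of Theorems 2 and 3 do not use the appendix.

## 5 Approximation guarantees

Let $s_0^*$ and $s_\infty^*$ be the largest and smallest entries of $S$. For $\kappa\in[\lambda]$, put

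$$
s_\kappa^*=\max_{A\in\mathcal A_\kappa}\ \min_j\ \min_{i\in\mathcal R_A(j)}s_{ij}.
$$

**Theorem 1.** *For every $S$ and every non-decreasing $f:[0,1]\to[0,\infty]$,*

$$
\frac{\Gamma_f(A_f^{\rm PR4A})}{\Gamma_f^*}\ \ge\
\frac{\max_{\kappa\in K}\big(\kappa f(s_\kappa^*)+(\lambda-\kappa)f(s_\infty^*)\big)}
{\min_{\kappa\in[\lambda]}\big((\kappa-1)f(s_0^*)+(\lambda-\kappa+1)f(s_\kappa^*)\big)}
\ \ge\ \frac1\lambda. \tag{1}
$$

## 6 Objective-score model

### 6.1 Model setup

Paper $j$ has an unknown quality $\theta_j\in\mathbb R$, and $T^*$ is the set of the $k$ best papers. The assigned reviewers report independent scores

$$
y_{ij}\sim\mathcal N\big(\theta_j,\,h(s_{ij})\big),
$$

where $h:[0,1]\to[0,1]$ is known and non-increasing.

### 6.2 Estimator

An estimator maps the scores to a set $\widehat T$ of $k$ accepted papers, possibly using independent randomness. The estimators MEAN and MLE accept the $k$ papers with the largest values of

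$$
\widehat\theta_j^{\rm MEAN}=\frac1\lambda\sum_i y_{ij}
\qquad\text{and}\qquad
\widehat\theta_j^{\rm MLE}=\frac{\sum_i y_{ij}/h(s_{ij})}{\sum_i 1/h(s_{ij})},
$$

respectively, with sums over $\mathcal R_A(j)$. If some score of paper $j$ has variance zero, MLE uses that score. In both cases the $\widehat\theta_j$ are independent Gaussians with means $\theta_j$. Their variances are $\lambda^{-2}\sum_i h(s_{ij})$ and $\big(\sum_i 1/h(s_{ij})\big)^{-1}$, respectively.

### 6.3 Analysis

#### 6.3.1 Exact top $k$ recovery

Order the qualities as $\theta_{(1)}\ge\dots\ge\theta_{(m)}$. For $\delta>0$, define

$$
\mathcal F_k(\delta)=\{\theta:\theta_{(k)}-\theta_{(k+1)}\ge\delta\},\qquad
\mathcal S(q)=\{S:\Gamma_{1-h}^*\ge q\},
$$

$$
\tau_q=\inf_{S\in\mathcal S(q)}\frac{\Gamma_{1-h}(A_{1-h}^{\rm PR4A})}{\Gamma_{1-h}^*}.
$$

Throughout, $q\in[\lambda(1-h(0)),\lambda]$. As in the proof of SSS, we set aside the values $q>\lambda(1-h(1))$, for which $\mathcal S(q)$ is empty. Theorem 1 gives $\tau_q\ge1/\lambda$.

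**Theorem 2.** *(a) Let $\epsilon\in(0,1/4)$ and*

$$
\delta>\frac{2\sqrt2}{\lambda}\sqrt{(\lambda-q\tau_q)\ln\frac m{\sqrt\epsilon}}.
$$

*Then both $(A_{1-h}^{\rm PR4A},\mathrm{MEAN})$ and $(A_{1/h}^{\rm PR4A},\mathrm{MLE})$ satisfy*

$$
\sup_{S\in\mathcal S(q)}\ \sup_{\theta\in\mathcal F_k(\delta)}\mathbb P\{\widehat T\ne T^*\}\le\epsilon.
$$

*(b) Conversely, if $h$ is continuous, $m>6$ and $\delta\le\frac{1}{2\sqrt2\,\lambda}\sqrt{(\lambda-q)\ln m}$, then*

$$
\sup_{S\in\mathcal S(q)}\ \inf_{A\in\mathcal A,\ \widehat T}\ \sup_{\theta\in\mathcal F_k(\delta)}\mathbb P\{\widehat T\ne T^*\}\ge\frac12.
$$

**Remarks.**

1. Part (a) has the constants of SSS. They state part (b) for strictly decreasing $h$, with an unspecified universal constant in place of $1/(2\sqrt2)$.
2. The proof of (a) uses only an upper bound on moment generating functions. Like the original, it therefore covers sub-Gaussian noise.

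#### 6.3.2 Approximate recovery under Hamming error

For an integer $t$ with $1\le t<\min\{k,m-k\}$, let

$$
\mathcal F_{k,t}(\delta)=\{\theta:\theta_{(k-t)}-\theta_{(k+t+1)}\ge\delta\}.
$$

Ties in the true ranking are broken arbitrarily, and $\triangle$ denotes symmetric difference.

**Theorem 3.** *Replace $\mathcal F_k(\delta)$ by $\mathcal F_{k,t}(\delta)$, and replace the event $\widehat T\ne T^*$ by $|\widehat T\triangle T^*|>2t$.*

*(a) Theorem 2(a) continues to hold.*

*(b) The conclusion of Theorem 2(b) holds if $h$ is continuous and, for some $\nu\in(0,1)$,*

$$
2t\le\min\{m^{1-\nu},k,m-k\},\qquad m^\nu\ge2^{12},\qquad
\delta\le\frac1{2\sqrt2\,\lambda}\sqrt{(\lambda-q)\,\nu\ln m}.
$$

**Remarks.**

1. SSS state (b) with two parameters $\nu_1,\nu_2\in(0,1)$. Their statement follows on taking $\nu=\nu_1$, since $\nu_2$ only narrows the ranges of $t$ and $\delta$.
2. In their subjective-score model, $y_{ij}$ has its own mean $\widetilde\theta_{ij}$, and papers are ranked by $\lambda^{-1}\sum_{i\in\mathcal R_A(j)}\widetilde\theta_{ij}$. MEAN is unbiased for these targets and has the same variances, so our upper-bound proofs apply unchanged. The lower bounds transfer by taking $\widetilde\theta_{ij}=\theta_j$. As in their paper, this yields their Theorems 4 and 5.

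## 7 Proofs

Apart from the bound on $\tau_q$, the statistical results need only one fact about the algorithm.

**Lemma 1.** $\Gamma_f(A_f^{\rm PR4A})=\max_{\kappa\in K}\Gamma_f(A_\kappa)$.

*Proof.* When a paper is fixed, its sum equals the fairness of that round's selection. This fairness never decreases between rounds, because the previous selection remains eligible. The smallest sum is therefore the one fixed in the first round. ∎

### 7.1 Proof of Theorem 1

Write $L/U$ for the middle fraction in (1). In $A_\kappa$, every paper has $\kappa$ reviewers of similarity at least $s_\kappa^*$, and the rest have similarity at least $s_\infty^*$. Lemma 1 gives $\Gamma_f(A_f^{\rm PR4A})\ge L$.

Now take any $A\in\mathcal A$ and $\kappa\in[\lambda]$. Keeping the best $\kappa$ reviewers of each paper gives a member of $\mathcal A_\kappa$. Hence the $\kappa$-th best reviewer of some paper has similarity at most $s_\kappa^*$. That paper's sum is at most $(\kappa-1)f(s_0^*)+(\lambda-\kappa+1)f(s_\kappa^*)$, so $\Gamma_f^*\le U$.

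Finally, $1\in K$ gives $U\le\lambda f(s_1^*)\le\lambda L$. Thus $L\le\Gamma_f(A_f^{\rm PR4A})\le\Gamma_f^*\le U\le\lambda L$, which implies (1). ∎

### 7.2 Proof of Theorem 2

Both bounds rest on the identity $\mathbb E\,e^{uZ}=e^{u^2/2}$ for a standard normal $Z$.

#### 7.2.1 Proof of upper bound

Under an assignment $A$, the largest variances of the two estimates over all papers are

$$
V^{\rm MEAN}(A)=\frac{\lambda-\Gamma_{1-h}(A)}{\lambda^2},\qquad
V^{\rm MLE}(A)=\frac1{\Gamma_{1/h}(A)}.
$$

A harmonic mean is at most the arithmetic mean, so $V^{\rm MLE}\le V^{\rm MEAN}$. Lemma 1 and the definition of $\tau_q$ give

$$
V^{\rm MLE}(A_{1/h}^{\rm PR4A})=\min_{\kappa\in K} V^{\rm MLE}(A_\kappa)
\le\min_{\kappa\in K} V^{\rm MEAN}(A_\kappa)=V^{\rm MEAN}(A_{1-h}^{\rm PR4A})
\le\frac{\lambda-q\tau_q}{\lambda^2}=:V.
$$

If $V=0$, the estimates are exact. Otherwise the hypothesis reads $\delta^2>4V\ln(m^2/\epsilon)$. For papers $a,b$ with $\theta_a-\theta_b\ge\delta$, Markov's inequality with $u=\delta/(2V)$ gives

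$$
\mathbb P\{\widehat\theta_a\le\widehat\theta_b\}
\le\mathbb E\,e^{u(\widehat\theta_b-\widehat\theta_a)}
\le e^{-u\delta+u^2V}=e^{-\delta^2/(4V)}<\frac\epsilon{m^2}. \tag{2}
$$

An error requires this event for some $a\in T^*$ and $b\notin T^*$. There are fewer than $m^2$ such pairs. ∎

#### 7.2.2 Proof of lower bound

Put $\sigma^2=1-q/\lambda\in[h(1),h(0)]$. The hypothesis on $\delta>0$ forces $\sigma^2>0$ and reads $\lambda\delta^2/\sigma^2\le\frac18\ln m$. By continuity, $h(s)=\sigma^2$ for some $s$. Let every entry of $S$ equal $s$, so that $S\in\mathcal S(q)$.

Fix any assignment and any estimator. For a $k$-set $T$, let $\mathbb P_T$ denote probability when the papers in $T$ have quality $\delta$ and the others have quality $0$. These qualities lie in $\mathcal F_k(\delta)$ and have top set $T$.

Let $T_0=[k]$. Passing from $T_0$ to $T$ shifts $\lambda|T\triangle T_0|$ scores by $\pm\delta$. Under $\mathbb P_{T_0}$, the density ratio $d\mathbb P_T/d\mathbb P_{T_0}$ is therefore $e^{rZ-r^2/2}$, where $Z$ is standard normal and $r^2=|T\triangle T_0|\,\lambda\delta^2/\sigma^2$. Its second moment is $e^{r^2}$. By Cauchy–Schwarz, every event $E$ satisfies

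$$
\mathbb P_T(E)^2=\Big(\mathbb E_{T_0}\big[\mathbf 1_E\,e^{rZ-r^2/2}\big]\Big)^2
\le\mathbb P_{T_0}(E)\,\exp\!\Big(|T\triangle T_0|\,\frac{\lambda\delta^2}{\sigma^2}\Big). \tag{3}
$$

The number of $k$-sets $T$ with $|T\triangle T_0|\le2$ is $1+k(m-k)\ge m$. One of them therefore has $\mathbb P_{T_0}\{\widehat T=T\}\le1/m$. For this set, (3) gives

$$
\mathbb P_T\{\widehat T=T\}^2\le\frac1m\cdot m^{1/4}\le7^{-3/4}<\frac14,
$$

since $7^3>4^4$. Under $\mathbb P_T$ the estimator errs with probability greater than $1/2$. ∎

### 7.3 Proof of Theorem 3

#### 7.3.1 Proof of upper bound

By (2), with probability at least $1-\epsilon$, each of the best $k-t$ papers is estimated above each of the worst $m-k-t$. On this event, $\widehat T$ either contains all of the former or contains none of the latter. In both cases at most $t$ accepted papers lie outside $T^*$. ∎

#### 7.3.2 Proof of lower bound

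Use the matrix $S$ and the laws $\mathbb P_T$ of Section 7.2.2. Now $\lambda\delta^2/\sigma^2\le\frac\nu8\ln m$. Draw $T$ uniformly from the sets obtained by exchanging $2t$ members of $T_0$ for $2t$ non-members. Let $B$ be the larger of $T_0$ and its complement, so that $|B|\ge m/2$. Then $X=(T\triangle T_0)\cap B$ is a uniform $2t$-subset of $B$.

Fix a $k$-set $W$ and put $Y=(W\triangle T_0)\cap B$. If $|W\triangle T|\le2t$, then $|W\setminus T|=|T\setminus W|\le t$, so $X\setminus Y$ and $Y\setminus X$ each have at most $t$ elements. This requires that $|Y|\le3t$ and that $X$ contain a $t$-subset of $Y$. A union bound over these subsets gives

$$
\Pr\nolimits_T\{|W\triangle T|\le2t\}\le2^{3t}\Big(\frac{2t}{|B|}\Big)^t\le\Big(\frac{32t}m\Big)^t\le(16m^{-\nu})^t.
$$

Average this bound over $W=\widehat T$ under $\mathbb P_{T_0}$. It follows that some $T$ with $|T\triangle T_0|=4t$ has $\mathbb P_{T_0}\{|\widehat T\triangle T|\le2t\}\le(16m^{-\nu})^t$. For this set, (3) gives

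$$
\mathbb P_T\{|\widehat T\triangle T|\le2t\}^2\le(16m^{-\nu})^t\,m^{\nu t/2}=(16m^{-\nu/2})^t\le\frac14.
$$

Since $\mathcal F_k(\delta)\subseteq\mathcal F_{k,t}(\delta)$, the claim follows. ∎

## 8 Discussion

The factor $\ln m$ in the two halves of Theorem 2 has a common source: there are $k(m-k)$ ways to exchange an accepted paper for a rejected one. The upper bound sums over these exchanges, and the lower bound picks one that the estimator rarely returns.

Two questions remain. The bounds still differ through $\tau_q$, and our proof does not narrow that gap. It would also be useful to know whether a skipped candidate can be repaired so that the ratio bound (1) holds with $K$ replaced by $[\lambda]$ on every input.

## References

- Butucea, C., Mammen, E., Ndaoud, M., and Tsybakov, A. B. (2022). Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.
- Chen, Y. and Suh, C. (2015). Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. arXiv:1504.07218.
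- Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
- Esposito, A. R. (2026). Minimax quantile bounds via information measures. arXiv:2608.20857.
- Garfinkel, R. S. (1971). An improved algorithm for the bottleneck assignment problem. *Operations Research*, 19.
- Garg, N., Kavitha, T., Kumar, A., Mehlhorn, K., and Mestre, J. (2010). Assigning papers to referees. *Algorithmica*, 58.
- Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 57(4):2386–2399.
- Hartvigsen, D., Wei, J. C., and Czuchlewski, R. (1999). The conference paper-reviewer assignment problem. *Decision Sciences*, 30.
- Levenshtein, V. I. (1971). Upper-bound estimates for fixed-weight codes. *Problemy Peredachi Informatsii*, 7.
- Shah, N. B. and Wainwright, M. J. (2018). Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research*, 18.
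- Stelmakh, I., Shah, N. B., and Singh, A. (2018). PeerReview4All: Fair and accurate reviewer assignment in peer review. arXiv:1806.06237. Journal version: *Journal of Machine Learning Research*, 22 (2021).
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. arXiv:1706.04410.

## Appendix A: Feasibility of the candidates

### A.1 Example of a skipped candidate

Let $m=n=4$, $\lambda=\mu=3$ and $f(s)=s$. With reviewers as rows, take

$$
S=\begin{pmatrix}1&1&1&0\\1&1&1&0\\0&0&0&1\\0&0&0&1\end{pmatrix}.
$$

For $\kappa=2$, the first call must return the eight pairs of similarity $1$. Reviewers 1 and 2 are then full, so paper 4 cannot receive a third reviewer.

In any feasible assignment, reviewer 1 or 2 reviews paper 4 and so misses one of the other papers. Hence $\Gamma_f^*\le1$, whereas the term $\kappa=2$ in the numerator of (1) would equal $2$. That numerator is thus not a lower bound on fairness in general unless it is restricted to $K$.

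### A.2 The candidate for $\kappa=1$ always exists

**Proposition 1.** *Every member of $\mathcal A_1$ extends to a member of $\mathcal A$. In particular, $1\in K$.*

*Proof.* Call the given reviewer of each paper its *lead*. Add $\lambda-1$ other reviewers to each paper so as to minimize the total load in excess of $\mu$. Suppose that some reviewer $u$ has load above $\mu$. Since $m\lambda\le n\mu$, some reviewer $v$ has load below $\mu$. It suffices to move one unit of load from $u$ to $v$ without changing any lead, as this contradicts minimality.

If $u$ is a non-lead on a paper that lacks $v$, replace $u$ by $v$ there. Suppose there is no such paper. Since $u$ leads at most $\mu$ papers, $u$ is a non-lead on some paper $j$, which must also have $v$. Since $u$ has the larger load, some paper $j'$ has $u$ but not $v$, and $u$ must be its lead.

The $\lambda-1$ non-leads of $j'$ differ from $u$ and $v$, while $j$ has only $\lambda-2$ reviewers besides these two. So some non-lead $w$ of $j'$ is absent from $j$. Replace $u$ by $w$ on $j$, and $w$ by $v$ on $j'$. ∎
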